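# A Short Proof that Only the Triplet-Consistent Polytope is Universally Rooted

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerooting replaces a binary graphical model by an equivalent one, by changing which variable of a symmetric 'uprooted' model is clamped. Rowland and Weller [4] showed that, among the Sherali-Adams relaxations $\mathbb{L}_r$ with $r\ge 2$, only the triplet-consistent polytope $\mathbb{L}_3$ is unaffected by this choice. Here we give a short, self-contained proof. For $r=3$, one extension lemma on four bits handles potentials of all admissible orders at once. For $r\neq 3$, one construction serves for both even and odd $r$. It needs no counting: it works because $1$ and $r-1$ are not consecutive integers.

## 1 Introduction

Inference in discrete graphical models is intractable in general. It is often approximated by optimizing over a Sherali-Adams polytope $\mathbb{L}_r$ [5], which asks only for consistent distributions on sets of $r$ variables. The quality of the approximation can depend on how the model is presented.

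Weller [6] associated with each binary pairwise model $M$ a family of equivalent *rerooted* models $M_i$, and proved that $\mathbb{L}_3$ gives the same optimum for all of them. Rowland and Weller [4] extended rerooting to potentials of any order. Their main result [4, Theorems 20 and 21] is that $\mathbb{L}_3$ is *universally rooted*, while for every other $r\ge2$ this property fails on a hypergraph with $r+1$ variables, at every new root.

We give a simpler proof of both halves, assuming no result from earlier work. It has three steps:

- In §4.1, we use a random global flip to place the relaxations for all roots in one space.
- In §4.2, we show that consistent flip-invariant distributions on triples extend to every set of four variables. This statement mentions no root, so it settles $r=3$.
- Also in §4.2, we settle every $r\ne3$ with the potential that rewards a set of $r$ variables when one of them differs from all the others.

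Complete proofs are in the Appendix.

### 1.1 Background and comparison with earlier proofs

The only earlier proof of the full theorem that we know is that of [4]. For $r=3$, it shows that parity potentials form a basis (Proposition 11 there), uses this to reduce to pairwise models (Lemma 19), and then invokes an extension, not written out, of the analysis in the appendix of [6]. Our Lemma 6 replaces this chain, and pairwise models need no separate treatment.

Lemma 6 itself is classical. It is equivalent to the equality of the cut and semimetric polytopes on four points [2]; see [3] for a probabilistic version. Our proof adapts that of Butterley, Sudbery and Szulc [1, Theorem 2.1] for a three-bit result which they credit to Wigner and Pitowsky. They leave the top Fourier coefficient free and compare configurations of opposite parity. With flip symmetry their two cases merge, and no triangle inequality has to be written down.

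For $r\neq3$, the proof in [4] uses parity potentials on two different hypergraphs, one for even $r$ and one for odd $r$. The odd case compares a fractional score with binomial counts and then minimizes a quadratic. We keep three of its ingredients: the hypergraph of the even case, the uniform distributions on configurations with a single 1, and the observation that rerooting makes the relaxation exact. The new ingredient is the potential. It agrees with theirs up to a constant for $r=2,4$, but is flip-invariant for every $r$, which removes both the case split and the counting.

Lemma 4 is the change of coordinates of [4, Theorem 17], which generalizes the covariance mapping [2]. We include a brief proof.

## 2 Graphical models

A *model* $M$ consists of a hypergraph $G=(V,E)$ with $V=\{1,\dots,n\}$, and a potential $\theta_e:\{0,1\}^e\to\mathbb{R}$ for each $e\in E$. A configuration $x\in\{0,1\}^V$ has
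$$\operatorname{score}(x)=\sum_{e\in E}\theta_e(x_e).$$
The *weight* $|x|$ is the number of 1s in $x$, and the *flip* $\overline x$ exchanges 0 and 1 in every coordinate. A function or distribution $f$ is *flip-invariant* if $f(x)=f(\overline x)$ for all $x$.

By a distribution on a set $A$ of variables we mean a probability distribution on $\{0,1\}^A$. Distributions on $A$ and $B$ are *consistent* if they have the same marginal on $A\cap B$. A family is consistent if every two of its members are.

## 3 Uprooting and rerooting

**Definition 1 (Uprooting and rerooting [4]).** The *uprooted* model $M^+$ has hypergraph $\nabla G=(V^+,E^+)$, where $V^+=V\cup\{0\}$ and $E^+$ consists of the sets $e^+=e\cup\{0\}$ for $e\in E$. Its potential on $e^+$ is the unique flip-invariant function that equals $\theta_e$ when $x_0=0$. For $i\in V^+$, the *rerooted* model $M_i$ is obtained from $M^+$ by clamping $x_i=0$. Its hypergraph $G_i$ has vertex set $V^+\setminus\{i\}$ and a hyperedge $F\setminus\{i\}$ for each $F\in E^+$.

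Thus $M_0=M$. If $\theta_e$ is already flip-invariant, then its uprooted version is $\theta_e(x_e)$, whatever the value of $x_0$.

## 4 Sherali-Adams relaxations

**Definition 2 (Sherali-Adams polytope).** For $r\geq 2$, the hypergraph $G$ is *$r$-admissible* if $\max_{e\in E}|e|\le r\le|V|$. In that case, $\mathbb{L}_r(G)$ is the set of families $(\tau_e)_{e\in E}$ that arise as marginals of a consistent family of distributions on all $r$-subsets of $V$.

The score of a family of hyperedge distributions is the sum of the expected potentials. A map between such families is *score-preserving* if it preserves this sum for every model $M$ on $G$, with potentials uprooted or rerooted as appropriate.

### 4.1 Polytopes of the uprooted model

**Definition 3 (Symmetrized polytope with root $i$).** Let $G$ be $r$-admissible and let $i\in V^+$. An *$i$-cluster* is an $(r+1)$-subset of $V^+$ containing $i$. The polytope $\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$ consists of the families $(\mu_F)_{F\in E^+}$ of flip-invariant distributions that have a *witness*: flip-invariant distributions on all $i$-clusters, consistent with each other and with every $\mu_F$.

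When every hyperedge lies in an $i$-cluster, this is exactly [4, Definition 16]. Read literally, that definition leaves $\mu_F$ free when $F$ lies in no $i$-cluster. Different roots would then give different polytopes for a trivial reason, even for $r=3$, so we have made consistency on overlaps explicit.

**Lemma 4 (Change of coordinates).** *If $G$ and $G_i$ are $r$-admissible, there is an affine score-preserving surjection $\pi_i:\mathbb{L}_r(G_i)\to\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$. The map $\pi_0$ is a bijection.*

As in [4, §6.2], we take $\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$ to represent the order-$r$ relaxation of $M_i$. Some such convention is necessary, since $\mathbb{L}_r(G_i)$ may be undefined, or may have coordinates that no rerooted potential can detect. For example, if $V=\{1,2,3\}$ and $E=\{\{1\}\}$, then $\mathbb{L}_3(G)$ is a segment but $\mathbb{L}_3(G_2)$ is a tetrahedron. We also state both halves of the result for the ordinary polytopes.

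### 4.2 Only $\mathbb{L}_3$ is universally rooted

**Definition 5 (Universally rooted).** $\mathbb{L}_r$ is *universally rooted* if, for every $r$-admissible $G$ and every $i\in V$, some affine score-preserving bijection takes $\mathbb{L}_r(G)$ to $\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$.

The positive half rests on one property of four bits: any two configurations of opposite parity are neighbors, up to a flip.

**Lemma 6 (Extension to four bits).** *Any consistent flip-invariant distributions on the four triples of a 4-set are the marginals of a flip-invariant distribution on that set.*

A witness for any root determines distributions on all triples. Lemma 6 extends these to all 4-sets, which gives a witness for every other root.

**Theorem 7.** *For every 3-admissible $G$, the polytope $\widetilde{\mathbb{L}}^i_4(\nabla G)$ is the same for all $i\in V^+$. Hence $\mathbb{L}_3$ is universally rooted.*

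**Corollary 8 (Ordinary coordinates).** *If $G$ and $G_i$ are 3-admissible, there is an affine score-preserving surjection $\mathbb{L}_3(G_i)\to\mathbb{L}_3(G)$. It identifies two points exactly when they have equal scores in $M_i$ for every model $M$ on $G$. It is a bijection whenever the two polytopes have the same dimension.*

In particular, we obtain the bijection asked for in the wording of [4, Definition 18] in every case where an affine bijection exists at all.

For the negative half, one construction covers all remaining orders.

**Theorem 9.** *Let $r\ge2$ with $r\neq3$. Let $V=\{1,\dots,r+1\}$, let $E$ consist of all $r$-subsets of $V$, and set*
$$\theta_e(x_e)=\mathbb{1}\big[\,|x_e|\in\{1,r-1\}\,\big]\qquad(e\in E).\tag{1}$$
*Then $\mathbb{L}_r(G)$ and $\widetilde{\mathbb{L}}^0_{r+1}(\nabla G)$ contain points of score $r+1$, whereas for every $i\in V$, all points of $\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$ have score at most $r$. Hence $\widetilde{\mathbb{L}}^0_{r+1}(\nabla G)\ne\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$ for every $i\in V$, and $\mathbb{L}_r$ is not universally rooted.*

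*The bound $r$ also holds over the ordinary polytope $\mathbb{L}_r$ of $M_i$, once the unused variable $x_0$ is dropped from its hyperedges, as is done in [4].*

## 5 Conclusion

Both halves of the theorem of Rowland and Weller come from comparing a global flip with the change of a single bit. On four variables, every change of parity is a one-bit change up to a flip, so symmetric triple distributions always extend. On $r\geq2$ variables, the flip sends weight $1$ to weight $r-1$, and a one-bit change can bridge these weights only when $r=3$.

## References

[1] P. Butterley, A. Sudbery, and J. Szulc. Compatibility of subsystem states. *Foundations of Physics*, 36, 2006. arXiv:quant-ph/0407227.

[2] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[3] M. Huber and N. Marić. Multivariate distributions with fixed marginals and correlations. *Journal of Applied Probability*, 52(2):602–608, 2015. arXiv:1311.2002.

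[4] M. Rowland and A. Weller. Uprooting and rerooting higher-order graphical models. In *Neural Information Processing Systems (NIPS)*, 2017.

[5] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[6] A. Weller. Uprooting and rerooting graphical models. In *International Conference on Machine Learning (ICML)*, pages 21–29, 2016.

# APPENDIX

## 6 Proofs

### 6.1 Proof for §4.1: Change of coordinates

**Lemma 4.** *If $G$ and $G_i$ are $r$-admissible, there is an affine score-preserving surjection $\pi_i:\mathbb{L}_r(G_i)\to\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$. The map $\pi_0$ is a bijection.*

*Proof.* For $A\subseteq V^+$, turn a distribution on $A\setminus\{i\}$ into one on $A$ as follows: draw a sample, append $x_i=0$ if $i\in A$, and flip the result with probability $1/2$. This operation is affine and commutes with marginalization. It preserves scores because uprooted potentials are flip-invariant. If $i\in A$, it is a bijection onto the flip-invariant distributions on $A$, with inverse given by conditioning on $x_i=0$.

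All $i$-clusters and their intersections contain $i$. The operation therefore maps consistent families on the $r$-subsets of $V^+\setminus\{i\}$ bijectively to consistent flip-invariant families on the $i$-clusters. Since $G_i$ is $r$-admissible, every $F\in E^+$ lies in an $i$-cluster, and taking hyperedge marginals gives the surjection $\pi_i$. Every $F\in E^+$ contains $0$, so $\pi_0$ is also injective. $\square$

### 6.2 Proofs for §4.2: Universal rootedness

**Lemma 6.** *Any consistent flip-invariant distributions on the four triples of a 4-set are the marginals of a flip-invariant distribution on that set.*

*Proof.* Write the set as $U=\{1,2,3,4\}$ and use signs $s_a=(-1)^{x_a}$. Let $c_{ab}$ be the expectation of $s_as_b$, which is well defined by consistency. The multilinear expansion of a flip-invariant function has no terms of odd degree, so the given distribution on a triple $T$ is
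$$\nu_T(s_T)=\frac18\Big(1+\sum_{\{a,b\}\subset T}c_{ab}s_as_b\Big).$$
For every real $t$, the function
$$\nu(s)=\frac1{16}\Big(1+\sum_{\{a,b\}\subset U}c_{ab}s_as_b+t\,s_1s_2s_3s_4\Big)$$
is flip-invariant, and summing it over $s_a$ gives $\nu_{U\setminus\{a\}}$. It remains to make $\nu$ nonnegative.

Call $s$ *even* if $s_1s_2s_3s_4=1$, and *odd* otherwise. Changing $t$ shifts the values at all even points equally, so choose $t$ to make the least of these values zero. Say $\nu(z)=\nu(-z)=0$ with $z$ even. An odd $s$ differs from $z$ in one or three places. It therefore differs from some $z'\in\{z,-z\}$ in exactly one place $a$, and
$$\nu(s)=\nu(s)+\nu(z')=\nu_{U\setminus\{a\}}(s_{U\setminus\{a\}})\ge0.\qquad\square$$

**Theorem 7.** *For every 3-admissible $G$, the polytope $\widetilde{\mathbb{L}}^i_4(\nabla G)$ is the same for all $i\in V^+$. Hence $\mathbb{L}_3$ is universally rooted.*

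*Proof.* Take $(\mu_F)\in\widetilde{\mathbb{L}}^i_4(\nabla G)$ and a witness for it. Every $A\subseteq V^+$ with $|A|\le3$ lies in an $i$-cluster, so the witness determines consistent flip-invariant marginals $\nu_A$ on all such sets. If $A\subseteq F\in E^+$, then $\nu_A$ is also the marginal of $\mu_F$.

Give each 4-set $U\subseteq V^+$ a flip-invariant distribution with these marginals: use $\mu_U$ if $U\in E^+$, and Lemma 6 otherwise. Two distinct sets of size at most four share at most three elements, so the chosen distributions are consistent with each other and with every $\mu_F$. For any $j\in V^+$, those on the $j$-clusters are thus a witness that $(\mu_F)\in\widetilde{\mathbb{L}}^j_4(\nabla G)$.

As $i$ and $j$ were arbitrary, the polytopes coincide, and $\pi_0$ is the required bijection. $\square$

*Proof of Corollary 8.* By Lemma 4 and Theorem 7, $\pi_0^{-1}\pi_i$ is affine, score-preserving and onto. Distinct points of $\mathbb{L}_3(G)$ have different scores for some indicator potential, which gives the description of the points identified. An affine surjection between polytopes of equal dimension is an isomorphism of their affine hulls, and so is injective. $\square$

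**Theorem 9 (score bounds).** *For $r\geq2$ with $r\ne3$, the relaxation of model (1) attains score $r+1$ with root $0$, and at most $r$ with any root $i\in V$.*

*Proof.* On each $e\in E$, take the uniform distribution on the $r$ configurations of weight 1. Deleting any one coordinate leaves the same permutation-invariant distribution, so this family is consistent. It is a point of $\mathbb{L}_r(G)$ with score $|E|=r+1$, and $\pi_0$ carries it to $\widetilde{\mathbb{L}}^0_{r+1}(\nabla G)$.

On the other hand, every configuration $x\in\{0,1\}^V$ has score at most $r$. If $x$ is constant, its score is zero. Otherwise, deleting a 0 and deleting a 1 give two hyperedges whose weights are consecutive integers. Since $r\ne3$, these cannot both lie in $\{1,r-1\}$.

Finally, the potentials (1) are flip-invariant, so their uprooted versions depend only on the variables in $V$. For $i\in V$, the set $V$ is itself an $i$-cluster. The score of any point of $\widetilde{\mathbb{L}}^i_{r+1}(\nabla G)$ is therefore the average of $\operatorname{score}(x)$ under its witness distribution on $V$, and is at most $r$. In ordinary coordinates, all potentials of $M_i$ depend only on the $r$-set $V\setminus\{i\}$, and the same averaging applies with $x_i=0$.

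The maximum scores differ, so the polytopes with roots $0$ and $i$ are unequal and admit no score-preserving bijection. $\square$
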